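# CCMI Revisited: A Short Proof of Consistency for Classifier Based Mutual Information Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual information (MI) can be estimated by training a classifier to separate the joint distribution from the product of the marginals, and inserting its odds into the Donsker–Varadhan formula. Mukherjee, Asnani and Kannan showed that this estimator is consistent. Their proof converts a small cross-entropy loss into a small distance from the optimal classifier, and then converts that distance into a small error in MI. We give a proof that needs neither conversion. If predictions are clipped to $[\tau,1-\tau]$, the Donsker–Varadhan gap of any classifier is at most $2/\tau$ times its excess cross-entropy, as one sees by comparing two one-dimensional integrals. The law of large numbers and universal approximation then give the theorem.

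## 1 Introduction

The mutual information of two random vectors with joint density $p(u,v)$ is

$$I(U;V)=\iint p(u,v)\log\frac{p(u,v)}{p(u)p(v)}\,du\,dv .$$

Since $I(X;Y|Z)=I(X;Y,Z)-I(X;Z)$, a consistent estimator of MI yields one of conditional mutual information. The CCMI estimator of Mukherjee et al. (2019) is built in this way from an MI estimator called Classifier-MI. Their main result (Theorem 1 there) is that Classifier-MI is consistent. The difficulty is that the classifier is trained on one functional, the cross-entropy, while the estimate is read from another.

### 1.1 Prior Art

Belghazi et al. (2018) train a network on the Donsker–Varadhan functional itself, so approximation and uniform convergence suffice for consistency. Mukherjee et al. (2019) must also connect the two functionals. Their proof has five lemmas and a closing computation. It identifies the minimizer of the cross-entropy and obtains an $L^2$ bound from strong convexity in function space. It passes to $L^1$ by Hölder's inequality, changes measure, and applies Lipschitz estimates to each Donsker–Varadhan term. Training error and test error are treated separately.

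Molavipour et al. (2020) extend the theorem to nearest-neighbor resampling, with accuracy thresholds of the same form. Tsai et al. (2020) show that some network gives an accurate plug-in estimate, but not that the trained one does. Stellwag et al. (2026) bound the mean squared error of the logit by the excess cross-entropy. Theirs is a population statement, and it again controls a distance to the optimal classifier.

The tools we use come from density ratio estimation. The excess cross-entropy and the gap in the bound of Nguyen et al. (2010) are both Bregman divergences between the true and fitted ratios (Sugiyama et al., 2012; Menon and Ong, 2016). Such divergences have weighted integral representations (Reid and Williamson, 2009), and Zellinger (2025) lists the two weights we need, $1/(t(1+t))$ and $1/t$. This suggests a question: ***can consistency be read off from the ratio of these weights?***

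### 1.2 Our Contribution

**Direct Comparison of the Two Functionals:** The ratio of the weights is $1+t$, and clipping bounds it by $1/\tau$. This observation (Lemma 1) replaces the whole chain from the identification of the minimizer to the termwise Lipschitz estimates. The integral formulas are due to the works above, and we rederive them in a line each. We have not seen their comparison applied to this estimator.

**One Statistical Step:** A single standard compactness argument treats training and test data together. It needs no concentration inequality and no covering number estimate.

**Stronger Conclusions:** The resulting error bound is linear in the excess loss, where the original has a square root. The proof also covers product samples made by permuting the data.

## 2 Classifier Based MI Estimation

### 2.1 Problem Formulation

Write $x=(u,v)$, $p(x)=p(u,v)$ and $q(x)=p(u)p(v)$, so that $I:=I(U;V)=\mathbb E_p\log(p/q)$. We work under the assumptions of Mukherjee et al. (2019).

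- **(A1)** $p$ and $q$ are densities on a compact set $\mathcal X\subset\mathbb R^d$.
- **(A2)** $\alpha\le p,q\le\beta$ on $\mathcal X$, for some $\alpha,\beta>0$.
- **(A3)** Predictions are clipped to $[\tau,1-\tau]$, where $0<\tau\le\alpha/(\alpha+\beta)$.
- **(A4)** The classifiers $\gamma_\theta$ are indexed by a compact set $\Theta\subset\{\theta\in\mathbb R^h:\|\theta\|\le K\}$, and $|\gamma_\theta(x)-\gamma_{\theta'}(x)|\le L\|\theta-\theta'\|$ for all $x,\theta,\theta'$.

By a *classifier* we mean a measurable map $\gamma:\mathcal X\to[\tau,1-\tau]$. Its *odds* are $s=\gamma/(1-\gamma)$. By (A2) and (A3), $\gamma^*=p/(p+q)$ is a classifier, and its odds are $r=p/q$.

**Definition 1.** The cross-entropy and the Donsker–Varadhan value of a classifier are

$$\mathrm{BCE}(\gamma)=-\tfrac12\mathbb E_p\log\gamma-\tfrac12\mathbb E_q\log(1-\gamma),\qquad \mathrm{DV}(\gamma)=\mathbb E_p\log s-\log\mathbb E_q s .$$

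Its excess loss is $R(\gamma)=\mathrm{BCE}(\gamma)-\mathrm{BCE}(\gamma^*)$. The approximation error of the class is $a(\Theta)=\inf_{\theta\in\Theta}R(\gamma_\theta)$.

**Definition 2 (Classifier-MI).** Let $\mathrm{BCE}_n$ be $\mathrm{BCE}$ with each expectation replaced by an average over $n$ i.i.d. training points. Define $\mathrm{DV}_n$ likewise from $n$ test points drawn from $p$ and $m=m(n)\to\infty$ test points drawn from $q$. With $\hat\theta$ a measurable minimizer of $\mathrm{BCE}_n(\gamma_\theta)$ over $\Theta$, the estimate is

$$\hat I_n=\mathrm{DV}_n(\gamma_{\hat\theta}).$$

Fix a Lipschitz, non-polynomial activation $\psi$, such as the ReLU or the sigmoid. The *network class* of width $k$ and radius $K$ consists of the clipped sigmoids $\gamma_\theta$ of the functions

$$f_\theta(x)=\sum_{j=1}^k c_j\,\psi(w_j\cdot x+b_j),\qquad \theta=(c_j,w_j,b_j)_{j\le k},\quad\|\theta\|\le K. \tag{1}$$

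**Theorem 1 (Consistency).** *Assume (A1)–(A4) and let $\epsilon>0$.*

1. *If $a(\Theta)<\tau\epsilon/2$, then for every $\delta>0$ and all sufficiently large $n$,*
$$\Pr\big(|\hat I_n-I(U;V)|\le\epsilon\big)\ge1-\delta .$$
2. *Every network class of sufficiently large width and radius satisfies (A4) and $a(\Theta)<\tau\epsilon/2$.*

### 2.2 Richness of the Classifier Class

The original statement leaves implicit that the class must be rich enough for the given $\epsilon$. Some such condition is necessary: the class consisting of $\gamma\equiv\frac12$ satisfies (A3) and (A4), and always returns $0$. In Mukherjee et al. (2019) the condition enters through Lemma 4 and the final proof, whose constants require $a(\Theta)\le\tau^4\epsilon^2/16$ or less. Part 1 needs only $a(\Theta)<\tau\epsilon/2$, and part 2 proves that networks achieve this. If a fixed class has $a(\Theta)=0$, part 1 applies to it for every $\epsilon$.

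## 3 Theoretical Properties of Classifier-MI

### Intuition of Proof

Training brings the excess loss down to about $a(\Theta)$, and testing returns about $\mathrm{DV}(\gamma_{\hat\theta})$. Both facts follow from Lemma 2. Lemma 1 links these two quantities, and Lemma 3 makes $a(\Theta)$ small.

**Lemma 1 (Comparison).** *Every classifier $\gamma$ satisfies*

$$0\le I-\mathrm{DV}(\gamma)\le\frac2\tau R(\gamma).$$

*Proof.* We have $I-\mathrm{DV}(\gamma)=\log\mathbb E_q s-\mathbb E_p\log(s/r)$. Since $\mathbb E_q s=\mathbb E_p(s/r)$, this is nonnegative by Jensen's inequality. Using $\log y\le y-1$ and $\mathbb E_q r=1$,

$$I-\mathrm{DV}(\gamma)\le\mathbb E_q\Big[s-r-r\log\frac sr\Big]=\mathbb E_q\int_r^s\frac{t-r}{t}\,dt. \tag{2}$$

Substituting $\gamma=s/(1+s)$ gives $2\,\mathrm{BCE}(\gamma)=\mathbb E_q[(1+r)\log(1+s)-r\log s]$. The bracket has derivative $(s-r)/(s(1+s))$ in $s$, so

$$2R(\gamma)=\mathbb E_q\int_r^s\frac{t-r}{t\,(1+t)}\,dt. \tag{3}$$

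In both inner integrals we may replace $t-r$ by $|t-r|$ and integrate from $\min(r,s)$ to $\max(r,s)$. On that interval $1+t\le1/\tau$, because $1+s=1/(1-\gamma)$ and $1+r=1/(1-\gamma^*)$ are at most $1/\tau$. Hence the right side of (2) is at most $1/\tau$ times the right side of (3). ∎

**Lemma 2 (Estimation).** *Let*

$$D_n(\theta)=|\mathrm{BCE}_n(\gamma_\theta)-\mathrm{BCE}(\gamma_\theta)|+|\mathrm{DV}_n(\gamma_\theta)-\mathrm{DV}(\gamma_\theta)| .$$

*Then $\Delta_n:=\sup_{\theta\in\Theta}D_n(\theta)\to0$ in probability.*

*Proof.* In these four functionals, every denominator and every argument of a logarithm lies in $[\tau,1/\tau]$. By (A4), $D_n$ is therefore Lipschitz, with a constant $\Lambda>0$ that depends only on $L$ and $\tau$. Given $\rho>0$, take a finite $\rho$-net $N$ of the compact set $\Theta$. Then $\Delta_n\le\max_{\theta\in N}D_n(\theta)+\Lambda\rho$. The maximum tends to $0$ in probability, by the weak law of large numbers for finitely many bounded functions. As $\rho$ is arbitrary, the claim follows. ∎

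Like the original proof, the next lemma uses the universal approximation theorem. We need it in this form (Leshno et al., 1993): *if $\psi$ is continuous and not a polynomial, the sums in (1), with $k$ and $\theta$ unrestricted, are dense in $C(\mathcal X)$ in the uniform norm.*

**Lemma 3 (Approximation).** *Network classes satisfy (A4), and $a(\Theta)\to0$ as $k,K\to\infty$.*

*Proof.* The sigmoid and the clipping map are $1$-Lipschitz. Since $\psi$ is Lipschitz and $x$ and $\theta$ are bounded, (A4) follows. The clipped sigmoid of $\log r$ is $\gamma^*$, so $|\gamma_\theta-\gamma^*|\le|f_\theta-\log r|$. As $\log$ is $1/\tau$-Lipschitz on $[\tau,1]$,

$$R(\gamma_\theta)\le\frac1{2\tau}\int_{\mathcal X}|f_\theta-\log r|\,(p+q)\,dx .$$

The function $\log r$ is bounded, and $C(\mathcal X)$ is dense in $L^1((p+q)\,dx)$. So some network makes the right side as small as we wish. After padding with zero weights, it belongs to every class of larger width and radius. ∎

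### Proof of Theorem 1

Part 2 is Lemma 3. For part 1, the choice of $\hat\theta$ gives, for every $\theta\in\Theta$,

$$\mathrm{BCE}(\gamma_{\hat\theta})\le\mathrm{BCE}_n(\gamma_{\hat\theta})+\Delta_n\le\mathrm{BCE}_n(\gamma_\theta)+\Delta_n\le\mathrm{BCE}(\gamma_\theta)+2\Delta_n .$$

Thus $R(\gamma_{\hat\theta})\le a(\Theta)+2\Delta_n$. By Lemma 1,

$$|\hat I_n-I|\le\Delta_n+|\mathrm{DV}(\gamma_{\hat\theta})-I|\le\Delta_n+\frac2\tau\big(a(\Theta)+2\Delta_n\big). \tag{4}$$

By Lemma 2, the right side tends in probability to $2a(\Theta)/\tau<\epsilon$. ∎

**Corollary 1 (CCMI).** *Suppose (A1)–(A4) hold for the estimation of both $I(X;Y,Z)$ and $I(X;Z)$, and each class has $a(\Theta)<\tau\epsilon/4$. Then the difference of the two estimates is within $\epsilon$ of $I(X;Y|Z)$ with probability tending to $1$.*

*Proof.* Apply Theorem 1 with accuracy $\epsilon/2$ to each term and take a union bound. ∎

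## 4 Application to Permuted and Finite Samples

The proof of Theorem 1 is complete. This section records two by-products.

### 4.1 Permuted Samples

In practice one has only i.i.d. pairs $(U_i,V_i)\sim p$. The points $(U_i,V_{\pi(i)})$ then serve as samples from $q$, where $\pi$ is a permutation without fixed points. Theorem 1 still holds, provided $\pi$ and the train–test split are chosen independently of the data.

To see this, condition on $\pi$ and the split. Each permuted point has law $q$ and shares an index with at most two others. An average of a bounded function $g$ over $m$ such points therefore has variance at most $3\|g\|_\infty^2/m$, so the weak law holds. That law is the only property of the samples used in Section 3. In particular, the training and test sets need not be independent of each other.

### 4.2 Finite Samples

**Proposition 1.** *Assume (A1)–(A4), with i.i.d. samples and $m=n$. For $0<\delta<1$, with probability at least $1-\delta$,*

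$$|\hat I_n-I|\le\frac{2a(\Theta)}\tau+\frac6{\tau^2}\Big(\xi+\frac2n\Big),\qquad \xi=\sqrt{\frac{h\log(1+2KLn)+\log(8/\delta)}{2n}} .$$

*Proof.* By the usual volume bound, $\Theta$ has a $1/(Ln)$-net of at most $(1+2KLn)^h$ points. Each of $\log\gamma$, $\log(1-\gamma)$, $\log s$ and $s$ takes values in an interval of length at most $1/\tau$. By Hoeffding's inequality, an average of one of them deviates from its mean by more than $\xi/\tau$ with probability at most $2e^{-2n\xi^2}$. So with probability at least $1-\delta$, none of the four averages does so at any net point.

Moving $\theta$ to the net changes $\gamma_\theta$ by at most $1/n$ and $\log s$ by at most $2/(\tau n)$. Hence it changes $\mathrm{BCE}$ and $\mathrm{BCE}_n$ by at most $1/(\tau n)$, and $\mathrm{DV}$ and $\mathrm{DV}_n$ by at most $4/(\tau n)$. Using $s\ge\tau$ and $\tau\le\frac12$, we get

$$\sup_\Theta|\mathrm{BCE}_n-\mathrm{BCE}|\le\frac{\xi+2/n}\tau,\qquad \sup_\Theta|\mathrm{DV}_n-\mathrm{DV}|\le\frac\xi\tau+\frac\xi{\tau^2}+\frac8{\tau n}\le\frac{2(\xi+2/n)}{\tau^2}.$$

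On the right of (4), the first $\Delta_n$ accounts only for the deviation of $\mathrm{DV}_n$, and the second only for that of $\mathrm{BCE}_n$. Substituting the two bounds gives the claim. ∎

For a given class with $a(\Theta)\le\tau\epsilon/4$, a sample size of order $\epsilon^{-2}$ therefore suffices, up to logarithms. The constants in the original proof call for order $\epsilon^{-4}$.

## 5 Conclusion and Future Directions

Under clipping, the excess cross-entropy bounds the Donsker–Varadhan gap up to the factor $2/\tau$. With this inequality, consistency of Classifier-MI and CCMI reduces to the usual argument for empirical risk minimization. Like the original theorem, ours concerns a minimizer of the empirical loss and a bounded likelihood ratio. It would be useful to treat unbounded ratios, such as those of correlated Gaussians, by letting $\tau$ decrease with $n$.
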